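\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{definition}{{\sc Definition}}
\newcommand{\ecats}{\textup{\texttt{ECATS}}}
\newcommand{\recats}{\textup{\texttt{R-ECATS}}}

\title{\bf Returning the Revenue of an Egalitarian Airport Slot Mechanism\\ in Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The \ecats\ mechanism of Dixit, Shakya, Jakhar and Nath allocates the slots of one airport to $m$ flight movements, each of which wants one slot and carries a positive public weight. It is truthful, individually rational and strongly polynomial, but it is not budget balanced. We give a deterministic mechanism that (a)~keeps the allocation and these three properties, (b)~never runs a deficit, and (c)~returns to the movements at least the share $\min\{1,(1-\alpha)/(\kappa\alpha)\}-o(1)$ of the \ecats\ revenue. Here $\alpha$ is the fraction of movements served, $\kappa$ is the ratio of the largest weight to the smallest, and the error vanishes as $m\to\infty$ with $\kappa$ fixed. If $\alpha\le 1/2$ or $\kappa=1$, no truthful, individually rational, deficit-free mechanism with this allocation has an asymptotically better worst case. For total capacity $\alpha m$, asymptotic budget balance can be guaranteed under these requirements if and only if $\alpha\le 1/(1+\kappa)$. The exact optimal share remains open when $\alpha>1/2$ and $\kappa>1$.
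\end{abstract}

\smallskip\noindent
{\bf Keywords:} airport slot allocation, affine maximizer, budget balance, redistribution, strongly polynomial algorithm.

\section{Introduction}

A congested airport has to decide which flights to accept, and only the airlines know what each flight is worth. Payments can make the airlines reveal this information. A regulator who uses payments for that purpose alone has no wish to keep the money, since every unit collected is lost to the carriers, including those on the remote routes it wants to support.

\citet{dixit} proposed a mechanism, \ecats, that combines market and social goals. It maximizes a weighted sum of valuations minus a congestion cost, with weights that favour remote cities. Their main result is that \ecats\ is truthful in dominant strategies, individually rational, and computable by a combinatorial strongly polynomial algorithm (their Theorems 1, 2 and 5). The first problem they leave open is to combine efficiency with budget balance.

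Exact balance is in general incompatible with efficiency and truthfulness \citep{green}. One response is to change the allocation \citep{faltings,nath}. Another is to keep the allocation and pay each agent a rebate that does not depend on her own report. For $m$ equally weighted agents and $K$ objects, the following is known about rebates.
\begin{itemize}
\item The rule of \citet{bailey} and \citet{cavallo} is easy to compute for agents who want one object each. Even for identical objects it can keep the share $(K+1)/m$ of the revenue.
\item For identical objects, \citet{guoconitzer} and \citet{moulin} found the largest share that can always be returned, namely $1-\binom{m-1}{K}/\sum_{j\ge K}\binom{m-1}{j}$.
\item \citet{gujar} extended that rule to different objects, and \citet{guo12} proved that the extension attains the same share when each agent wants one object. This is the closest result to ours. Its formula averages the revenue over exponentially many sets of agents when $m-K$ is large.
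\item \citet{guo11} gave rebates that return a large share under gross substitutes valuations.
\end{itemize}
These guarantees do not cover \ecats. With unequal weights, an additional flight can \emph{lower} the revenue, so the monotonicity on which they rest fails. We show that the attainable share itself changes.

\subsection*{Our Contributions}
We add rebates to \ecats\ and call the result \recats. It applies to the model of \citet{dixit} with positive weights, and it allows any nondecreasing convex congestion cost in each slot. Let $\kappa$ be the ratio of the largest weight to the smallest, and put
\begin{equation}\label{eq:sigma}
\sigma_\kappa(\alpha)=\min\Big\{1,\ \frac{(1-\alpha)^+}{\kappa\alpha}\Big\}\quad(\alpha>0),\qquad \sigma_\kappa(0)=1 .
\end{equation}
\begin{itemize}
\item \recats\ has every guarantee in the main result of \citet{dixit}. It also runs no deficit and charges nobody more than \ecats\ does (Theorems~\ref{thm:dsic}, \ref{thm:ir} and~\ref{thm:time}).
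\item At every profile where a fraction $\alpha$ of the movements is served, it returns at least the share $\sigma_\kappa(\alpha)-O(\log\log m/\log m)$ of the revenue, for fixed $\kappa$ (Theorem~\ref{thm:share}).
\item If $\alpha\le1/2$ or $\kappa=1$, this is asymptotically optimal in the worst case among truthful, individually rational, deficit-free mechanisms with the same allocation, whatever their running time. For capacity $\alpha m$, the best worst-case share tends to $1$ exactly when $\alpha\le1/(1+\kappa)$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:threshold}).
\end{itemize}
We know of no earlier tight bound for unequal weights. Even for equal weights, we know of no earlier deterministic polynomial-time rule that is asymptotically optimal for different objects when $K$ is proportional to $m$.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:mech} defines the mechanism, and Section~\ref{sec:theory} analyses it. Section~\ref{sec:concl} discusses what remains open.

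\section{The Model}\label{sec:model}

There are slots $S=\{1,\dots,n\}$ with integer capacities $C_j$, and movements $M=\{1,\dots,m\}$. An allocation $A$ gives each movement at most one slot and places $y_j(A)\le C_j$ movements in slot $j$. Movement $i$ has a private value $v_{ij}\ge0$ for slot $j$ and value $0$ for being unserved. If it pays $p_i$, its utility is $v_i(A)-p_i$. An \emph{airline scheduling function} (ASF) maps reported valuations to an allocation and payments.

Slot $j$ has a public congestion cost $c_j:\{0,\dots,C_j\}\to\mathbb R$ that is nondecreasing and convex, with $c_j(0)=0$. \citet{dixit} use $c_j(y)=g\,(y-(1-\lambda)C_j)^+$. We may assume $C_j\le m$. We write $N-i$ and $N+i$ for deleting and adding one element.

\subsection{Remote City Opportunity Factor}

Movement $i$ has a public weight $\rho_i>0$, its remote city opportunity factor (RCOF). Let $\kappa=\rho_{\max}/\rho_{\min}$. For $N\subseteq M$, let $W(N)$ be the maximum of
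\begin{equation}\label{eq:obj}
\sum_{i\in N}\rho_i v_i(A)-\sum_{j\in S}c_j(y_j(A))
\end{equation}
over allocations that serve only members of $N$, and let $A(N)$ attain it. For $i\in N$ put
\[
U_i(N)=W(N)-W(N-i),\qquad P_i(N)=\rho_i v_i(A(N))-U_i(N),
\]
and let $P_i(N)=0$ for $i\notin N$. \ecats\ chooses $A(M)$ and charges $P_i(M)/\rho_i$ to movement $i$. Its revenue $R$ and the weighted revenue $Q$ are
\[
R=\sum_{i\in M}\frac{P_i(M)}{\rho_i},\qquad Q(N)=\sum_{i\in M}P_i(N).
\]

The revenue is not monotone in the set of movements. Take one slot of capacity one, no congestion cost, and two movements with RCOF $1/4$ and values $8$ and $4$. The revenue is $4$. If a third movement with RCOF $1$ and value $3$ joins, it wins and the revenue drops to $2$.

\subsection{Desirable Properties}

\begin{definition}[Admissibility]
An ASF is \emph{truthful} if reporting $v_i$ maximizes the utility of $i$ whatever the others report. It is \emph{individually rational} if truthful reporting always gives nonnegative utility, and \emph{deficit-free} if $\sum_i p_i\ge0$ at every profile. It is \emph{admissible} if it has these three properties and its allocation maximizes \eqref{eq:obj} for $N=M$.
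\end{definition}

\begin{definition}[Returned Share]
An admissible ASF \emph{returns} the amount $R-\sum_i p_i$, where $R$ is computed from the allocation it chooses. It \emph{guarantees the share} $\sigma\in[0,1]$ if it returns at least $\sigma R$ at every profile.
\end{definition}

Budget balance means share $1$, while \ecats\ returns nothing.

\begin{definition}[Strongly Polynomial]
An algorithm for an ASF is \emph{strongly polynomial} if it uses a number of arithmetic operations and comparisons polynomial in $m$ and $n$, and space polynomial in the input size.
\end{definition}

\section{The Proposed Mechanism}\label{sec:mech}

\paragraph{Allocation}
Split slot $j$ into $C_j$ \emph{seats}, and give its $l$th seat the cost $c_j(l)-c_j(l-1)\ge0$. Join movement $i$ to each seat of slot $j$ by an edge whose weight is $\rho_iv_{ij}$ minus the cost of the seat. The seat costs of a slot are nondecreasing, so a maximum weight matching on the movements in $N$ has weight $W(N)$ and induces an optimal allocation.

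Number the edges $1,2,\dots$ in advance. Let $\mu(N)$ be the maximum weight matching that minimizes $\sum_{e\in\mu}2^e$, let $A(N)$ be the allocation it induces, and let $B(N)$ be the set of movements it serves. \recats\ chooses $A(M)$. This is the \ecats\ allocation with a fixed rule for ties.

\paragraph{Groups}
The revenue is handed back through many small groups of movements, each responsible for an equal part. If $m<256$, no rebates are paid. Otherwise let $T\ge2$ be the largest integer with $T^{4T}\le m$, and let $s=T^4$. Then $T=\Theta(\log m/\log\log m)$ and $s^2\le m$.

Partition $M$ into blocks $M_1,\dots,M_s$ whose sizes differ by at most one, and number the members of each block from $0$. Fix a prime $\pi$ with $m\le\pi\le2m$. Each pair $(a,a')\in\{0,\dots,\pi-1\}^2$ defines a group of $s$ movements, which takes from block $M_l$ the member numbered
\[
\big((a+a'l)\bmod\pi\big)\bmod|M_l| .
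\]
Let $\mathcal G$ be the list of these $\pi^2$ groups, with repetitions. This is the pairwise independent sampling of \citet{chor}.

\paragraph{Rebates within a group}
Fix a group $\Gamma$ of size $s$, let $O=M\setminus\Gamma$, and fix an integer $b$ with $1\le b<s$. For a function $f$ on subsets of $M$ and a set $X\subseteq\Gamma$, define numbers $f_0(X),f_1(X),\dots$ by the identity of power series
\begin{equation}\label{eq:transform}
\sum_{D\subseteq X}f\big(O\cup(X\setminus D)\big)\,q^{|D|}(1-q)^{|X|-|D|-b}
=\sum_{t\ge0}\binom{b+t-1}{t}f_t(X)\,q^t .
\end{equation}
The number $f_t(X)$ is linear in $f$ and involves only sets $D$ with $|D|\le t$. Also $f_0(X)=f(O\cup X)$. For example, if $O=\emptyset$ and $f$ is the $b$th highest bid, then $f_t$ is the $(b+t)$th highest bid. Recovering such order statistics from averages over deleted agents is an idea of \citet{gujar} and \citet{guo12}.

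Put $z=\min\{1,b/(s-b)\}$ and $Z=\max\{b,s-b\}$, so that $b/z=Z$. We apply \eqref{eq:transform} to the \emph{capped revenue}
\begin{equation}\label{eq:cap}
H(N)=\sum_{k\in M}\min\Big\{\frac1{\rho_k},\frac1{z\rho_{\max}}\Big\}P_k(N),
\end{equation}
and define, for $i\in\Gamma$,
\begin{equation}\label{eq:rb}
r_i^{\Gamma,b}=\frac{1}{(1+2/T)Z}\sum_{t=0}^{T-1}(-z)^t\Big(1-\frac tT\Big)H_t(\Gamma-i).
\end{equation}
For $b\ge s$ let $r_i^{\Gamma,b}=0$. Alternating sums of order statistics go back to \citet{guoconitzer} and \citet{moulin}. The cap keeps our sum nonnegative for unequal weights, and the Ces\`aro factor $1-t/T$ lets us stop after $T$ terms.

The parameter $b$ should slightly exceed the number of served members of $\Gamma$. That number depends on the report of $i$, so we use $\ell_i=|B(M-i)\cap\Gamma|$ instead and average over a window:
\begin{equation}\label{eq:rg}
r_i^\Gamma=\frac1{T+1}\sum_{b=\ell_i+3}^{\ell_i+T+2}r_i^{\Gamma,b}.
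\end{equation}

\paragraph{Payment}
Movement $i$ pays
\begin{equation}\label{eq:pay}
p_i=\frac{P_i(M)}{\rho_i}-r_i,\qquad\text{where}\quad
r_i=\frac1{|\mathcal G|}\sum_{\Gamma\in\mathcal G:\ i\in\Gamma}r_i^\Gamma .
\end{equation}

\section{Theoretical results}\label{sec:theory}

We begin with the incentive properties. Their short proofs, and the proof of Theorem~\ref{thm:upper}, are in the appendix.

\begin{theorem}\label{thm:dsic}
Truthful reporting is a dominant strategy under \recats.
\end{theorem}

\begin{theorem}\label{thm:ir}
\recats\ is individually rational and deficit-free, and no movement pays more than it does under \ecats\ with the same rule for ties.
\end{theorem}

The next theorem is the budget guarantee.

\begin{theorem}\label{thm:share}
Let $m\ge256$. At every profile, with $\alpha=|B(M)|/m$, \recats\ returns at least
\[
\Big(\sigma_\kappa(\alpha)-\frac5T-\frac{8\kappa}{T^2}\Big)R .
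\]
\end{theorem}

The proof takes five lemmas. The first collects standard facts on matchings; part (c) is due to \citet{shapley}. Let $E(N)$ be the total cost of the seats used by $\mu(N)$. Since ties are broken in a fixed way,
\begin{equation}\label{eq:drop}
B(N)\subseteq N'\subseteq N\quad\Longrightarrow\quad\mu(N')=\mu(N).
\end{equation}

\begin{lemma}\label{lem:match}
Let $j\in N\subseteq M$.
\begin{enumerate}
\item[(a)] $B(N)\subseteq B(N-j)+j$ and $|B(N-j)\setminus B(N)|\le1$.
\item[(b)] $E(N)\ge E(N-j)$ and $P_j(N)\ge0$.
\item[(c)] $U_i(N-j)\ge U_i(N)$ for every $i\in N-j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a component of $\mu(N)\triangle\mu(N-j)$ avoids $j$. It can be switched in either matching, and one of the two switches improves the weight, or keeps the weight and improves the tie-breaking sum. This is impossible. So the symmetric difference is empty or is a single path starting at $j$. The path enters each seat by an edge of $\mu(N)$ and each later movement by an edge of $\mu(N-j)$. Thus all its seats are used by $\mu(N)$, all its movements other than $j$ lie in $B(N-j)$, and only its last vertex can be a movement outside $B(N)$. This proves (a) and $E(N)\ge E(N-j)$.

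Deleting the edge of $j$, if any, from $\mu(N)$ gives $W(N-j)\ge W(N)-\rho_jv_j(A(N))$. This says that $P_j(N)\ge0$.

For (c), consider $\mu(N)\triangle\mu(N-i-j)$. A path from $i$ to $j$ would have even length and would begin and end with edges of $\mu(N)$, which is impossible. Switching the component of $j$, if any, in both matchings therefore gives one matching that avoids $j$ and one that avoids $i$. Hence $W(N)+W(N-i-j)\le W(N-j)+W(N-i)$.
\end{proof}

By definition, $Q(N)=E(N)+W(N)-\sum_{i\in N}U_i(N)$. So for $j\in N$,
\begin{equation}\label{eq:dq}
Q(N)-Q(N-j)=\big[E(N)-E(N-j)\big]+\sum_{i\in N-j}\big[U_i(N-j)-U_i(N)\big],
\end{equation}
and every bracket is nonnegative.

In the next four lemmas, fix a profile, an integer $T\ge2$ and any set $\Gamma\subseteq M$ of size $s\ge T^3$. Put $O=M\setminus\Gamma$ and $\ell=|B(M)\cap\Gamma|$. By \eqref{eq:drop} and Lemma~\ref{lem:match}(a), deleting a member of $\Gamma$ changes the number of served members of $\Gamma$ by $0$ or $-1$. Deleting a member of $O$ raises it by at most one. Therefore
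\begin{equation}\label{eq:count}
\ell_i\in\{\ell-1,\ell\}\quad(i\in\Gamma),\qquad
|B(N)\cap\Gamma|\le\ell+|O\setminus N|\quad(N\subseteq M).
\end{equation}

Call $f$ \emph{conical} if the function $X\mapsto f(O\cup X)$ on subsets of $\Gamma$ is a nonnegative combination of indicators $\mathbf 1[F\subseteq X\subseteq\Gamma\setminus V]$, where $F,V\subseteq\Gamma$ are disjoint and $|F|\le\ell+2$. The next proof partitions the subsets into intervals, as is done for matroids \citep{crapo} and violator spaces \citep{brise}.

\begin{lemma}\label{lem:cone}
For every $k\in M$, the function $P_k$ is conical. For every $j\in\Gamma$, so is $N\mapsto Q(N)-Q(N-j)$.
\end{lemma}

\begin{proof}
Let $I\subseteq M$ with $|I|\le2$. Let $\varphi\ge0$ vanish on sets not containing $I$, and suppose that for $N\supseteq I$ the value $\varphi(N)$ is determined by the matchings $\mu(N\setminus I')$ with $I'\subseteq I$. By Lemma~\ref{lem:match}, $P_k$ and the brackets in \eqref{eq:dq}, extended by zero, have this form with $I=\{k\}$, $\{j\}$ or $\{i,j\}$. It suffices to show that $\varphi$ is conical.

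Put $O'=O\setminus I$ and $\Gamma'=\Gamma\setminus I$. For $Y\subseteq\Gamma'$ let $\beta(Y)=B(O'\cup Y)\cap\Gamma$. Take $F$ in the range of $\beta$. Then $\beta(F)=F$ by \eqref{eq:drop}, and $|F|\le\ell+|I\cap O|$ by \eqref{eq:count}. Let $V_F=\{e\in\Gamma'\setminus F:e\in\beta(F+e)\}$. We claim that
\[
\beta(Y)=F\iff F\subseteq Y\subseteq\Gamma'\setminus V_F .
\]
If $\beta(Y)=F$ and $e\in Y\setminus F$, then $\beta(F+e)=F$ by \eqref{eq:drop}, so $e\notin V_F$. Conversely, let $F\subseteq Y\subseteq\Gamma'\setminus V_F$. Each $e\in Y\setminus F$ is unserved in $O'\cup(F+e)$. By Lemma~\ref{lem:match}(a) it stays unserved as movements are added, so it is unserved in $O'\cup Y$. Now \eqref{eq:drop} gives $\beta(Y)=\beta(F)=F$.

The members of $Y\setminus\beta(Y)$ also stay unserved when members of $I$ are added. By \eqref{eq:drop}, deleting them changes none of the matchings that determine $\varphi(O'\cup Y\cup I)$. Hence, for all $X\subseteq\Gamma$,
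\[
\varphi(O\cup X)=\sum_F\varphi(O'\cup F\cup I)\ \mathbf 1\big[F\cup(I\cap\Gamma)\subseteq X\subseteq\Gamma\setminus V_F\big],
\]
where $F$ runs over the range of $\beta$. Finally, $|F\cup(I\cap\Gamma)|\le\ell+|I|\le\ell+2$.
\end{proof}

We now show that the numbers $Q_t$ behave like order statistics. \citet{guo12} proved the analogous recurrence and monotonicity for the total revenue when there are no congestion costs and no agents outside $\Gamma$. Part (b) below concerns each individual payment, and it is what allows unequal weights.

\begin{lemma}\label{lem:transform}
Let $\ell+2\le b<s$, $X\subseteq\Gamma$ and $t\ge0$.
\begin{enumerate}
\item[(a)] For every $f$, \ $\sum_{i\in X}f_t(X-i)=(b+t)f_{t+1}(X)+(|X|-b-t)f_t(X)$.
\item[(b)] $(P_k)_t(X)\ge0$ for every $k\in M$.
\item[(c)] $Q_{t+1}(X)\le Q_t(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_X(q)$ denote the series \eqref{eq:transform}. Differentiating its left side term by term gives
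\[
(1-q)\Phi_X'+(|X|-b)\Phi_X
=\sum_{\emptyset\ne D\subseteq X}|D|\,f\big(O\cup(X\setminus D)\big)q^{|D|-1}(1-q)^{|X|-|D|-b}
=\sum_{i\in X}\Phi_{X-i}.
\]
Compare the coefficients of $q^t$ and use $(t+1)\binom{b+t}{t+1}=(b+t)\binom{b+t-1}{t}$. This proves (a).

For the indicator given by $F$ and $V$, the series \eqref{eq:transform} equals
$\mathbf 1[F\subseteq X]\,q^{|V\cap X|}(1-q)^{|F|-b}$. Its coefficients are nonnegative when $|F|\le b$. So $f_t(X)\ge0$ for every conical $f$, and (b) follows from Lemma~\ref{lem:cone}.

Let $j\in X$. Pairing $D$ with $D+j$ in \eqref{eq:transform} shows that the series of $N\mapsto Q(N-j)$ at $X$ is the series of $Q$ at $X-j$. Lemma~\ref{lem:cone} therefore gives $Q_t(X-j)\le Q_t(X)$. Summing over $j\in X$ and using (a) gives $(b+t)(Q_{t+1}(X)-Q_t(X))\le0$.
\end{proof}

\begin{lemma}\label{lem:fixedb}
If $b\ge\ell+2$, then $r_i^{\Gamma,b}\ge0$ for all $i\in\Gamma$, and
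\[
\Big(\sigma_\kappa(b/s)-\frac3T\Big)R\ \le\ \sum_{i\in\Gamma}r_i^{\Gamma,b}\ \le\ R .
\]
\end{lemma}

\begin{proof}
For $b\ge s$ the rebates and $\sigma_\kappa(b/s)$ are zero, so assume $b<s$. Every coefficient in \eqref{eq:cap} lies between $1/\rho_{\max}$ and $1/(z\rho_{\max})$. By Lemma~\ref{lem:transform}(b), for all $X\subseteq\Gamma$ and $t\ge0$,
\[
0\le zH_t(X)\le Q_t(X)/\rho_{\max}\le H_t(X).
\]
Together with Lemma~\ref{lem:transform}(c), this gives
\begin{equation}\label{eq:mono}
0\le zH_{t'}(X)\le H_t(X)\qquad\text{whenever }t'\ge t .
\end{equation}
So $z^tH_t(X)$ is nonnegative and nonincreasing in $t$. The sum \eqref{eq:rb} is thus an alternating sum of nonincreasing nonnegative terms, and $r_i^{\Gamma,b}\ge0$.

Write $w_t=z^tH_t(\Gamma)$ and $y=(s-b)/Z\in(0,1]$. Lemma~\ref{lem:transform}(a) and $b/z=Z$ give
\[
\frac1Z\sum_{i\in\Gamma}z^tH_t(\Gamma-i)=y\,w_t+w_{t+1}+\varepsilon_t,
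\qquad \varepsilon_t=\frac{t\,z^t}{Z}\big(H_{t+1}(\Gamma)-H_t(\Gamma)\big).
\]
We have $\varepsilon_0=0$, and \eqref{eq:mono} gives $|\varepsilon_t|\le t\,w_0/Z$ for $t\ge1$. Since $Z\ge s/2$ and $s\ge T^3$, it follows that $\sum_{t<T}|\varepsilon_t|\le w_0/T$. For the main terms,
\[
\sum_{t=0}^{T-1}(-1)^t\Big(1-\frac tT\Big)(y\,w_t+w_{t+1})
=y\,w_0+\sum_{t=1}^{T}(-1)^{t-1}\Big[(1-y)\Big(1-\frac tT\Big)+\frac1T\Big]w_t .
\]
The last sum again alternates with nonincreasing nonnegative terms, so it lies between $0$ and $(1-y+1/T)w_0$. Hence
\[
\Big(y-\frac3T\Big)w_0\le\frac{y-1/T}{1+2/T}\,w_0\le\sum_{i\in\Gamma}r_i^{\Gamma,b}\le w_0 .
\]
Finally $w_0=H(M)$, and \eqref{eq:cap} gives $\min\{1,1/(z\kappa)\}R\le w_0\le R$. If $b\le s/2$, then $y=1$ and $z=b/(s-b)$. Otherwise $y=(s-b)/b$ and $z=1$. In both cases $y\min\{1,1/(z\kappa)\}=\sigma_\kappa(b/s)$.
\end{proof}

\begin{lemma}\label{lem:group}
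We have $r_i^\Gamma\ge0$ for all $i\in\Gamma$, and
\[
\Big(\sigma_\kappa\Big(\frac{\ell+T+1}{s}\Big)-\frac5T\Big)R\ \le\ \sum_{i\in\Gamma}r_i^\Gamma\ \le\ R .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:count}, every window in \eqref{eq:rg} lies within the $T+1$ values $\ell+2,\dots,\ell+T+2$. Lemma~\ref{lem:fixedb} applies to all of them, which gives nonnegativity and the upper bound. Every window also contains the $T-1$ values $\ell+3,\dots,\ell+T+1$. Since $\sigma_\kappa$ is nonincreasing, the total is at least
$\frac{T-1}{T+1}\big(\sigma_\kappa((\ell+T+1)/s)-3/T\big)^+R$. The factor $\frac{T-1}{T+1}$ loses at most $2R/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
Choose $\Gamma$ uniformly from $\mathcal G$, so that $\ell=|B(M)\cap\Gamma|$ is a random variable. The residues $(a+a'l)\bmod\pi$ for $l=1,\dots,s$ are uniform and pairwise independent. Hence $\ell$ is a sum of $s$ pairwise independent indicators, and its variance is at most $s/4$.

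Let $d=\lfloor m/s\rfloor\ge s$. Each movement belongs to $\Gamma$ with probability at most $1/d+1/\pi$. Since $m\le s(d+1)$ and $m\le\pi$, we get $\mathbb E\,\ell\le\alpha s+2$. Therefore
\[
\mathbb E\,(\ell+T+1-\alpha s)^+\le T+3+\tfrac12\sqrt s\le2T^2 .
\]
The function $\sigma_\kappa$ is nonincreasing and has Lipschitz constant $(1+\kappa)^2/\kappa\le4\kappa$. So
\[
\mathbb E\,\sigma_\kappa\Big(\frac{\ell+T+1}{s}\Big)\ge\sigma_\kappa(\alpha)-\frac{8\kappa}{T^2}.
\]
By \eqref{eq:pay}, the amount returned is $\mathbb E\sum_{i\in\Gamma}r_i^\Gamma$. Lemma~\ref{lem:group} completes the proof.
\end{proof}

The factor $\kappa$ in \eqref{eq:sigma} came from the cap \eqref{eq:cap}. Part (a) of the next theorem shows that it cannot be avoided when many movements have each of the two extreme RCOFs. Part (b) adapts the known argument for identical objects \citep{guoconitzer,moulin}.

\begin{theorem}\label{thm:upper}
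Consider an airport with total capacity $K$ and no congestion cost, and an admissible ASF that guarantees the share $\sigma$ there.
\begin{enumerate}
\item[(a)] Let $J\ge1$ be an integer, $L=2J+1$ and $L<K\le m/2$. Suppose there are two slots, of capacities $K-1$ and $1$. Suppose also that there are two disjoint sets of $\nu\ge3L$ movements, with RCOFs $\rho_{\max}$ and $\rho_{\min}$ respectively. Then
\[
\sigma\le\Big(1+\frac1J\Big)\frac{m-K}{\kappa(K-L)}+\frac{6L}{\nu-L}.
\]
\item[(b)] If there is one slot and $\kappa\le K\le m-2$, then $\sigma\le(m-K-1)/(K+1-\kappa)$.
\end{enumerate}
\end{theorem}

Let $\sigma^*_m(\alpha,\kappa)$ be the supremum of the shares that admissible ASFs can guarantee on all airports with $m$ movements, total capacity at most $\alpha m$ and RCOF ratio at most $\kappa$. The ASF may depend on the airport.

\begin{corollary}\label{cor:threshold}
Fix $\alpha\in(0,1)$ and $\kappa\ge1$, and let $m\to\infty$. If $\alpha\le1/2$ or $\kappa=1$, then $\sigma^*_m(\alpha,\kappa)\to\sigma_\kappa(\alpha)$, and \recats\ attains this limit. If $\alpha>1/2$, then
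\[
\frac{1-\alpha}{\kappa\alpha}-o(1)\le\sigma^*_m(\alpha,\kappa)\le\min\Big\{\frac1\kappa,\frac{1-\alpha}{\alpha}\Big\}+o(1).
\]
In particular, $\sigma^*_m(\alpha,\kappa)\to1$ if and only if $\alpha\le1/(1+\kappa)$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:dsic}--\ref{thm:share}, since at most $\alpha m$ movements are served and \eqref{eq:sigma} is nonincreasing in $\alpha$ and $\kappa$. For the upper bounds, apply Theorem~\ref{thm:upper}(a) with $K=\lfloor\min\{\alpha,1/2\}m\rfloor$ and $\nu=\lfloor m/2\rfloor$, and let first $m$ and then $J$ tend to infinity. For $\alpha>1/2$, also apply part (b) with $K=\lfloor\alpha m\rfloor$.
\end{proof}

For example, suppose there are two requests for each unit of capacity. With equal weights, almost all the revenue can be returned. With $\kappa=2$, the best asymptotic guarantee is one half, and full balance in the limit needs three requests for each unit.

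It remains to bound the running time.

\begin{theorem}\label{thm:time}
The allocation and all payments of \recats\ can be computed by a deterministic combinatorial strongly polynomial algorithm that solves $O(m^4)$ maximum weight bipartite matching problems.
\end{theorem}

\begin{proof}
The graph has $m$ movements and at most $mn$ seats. Give edge $e$ the pair consisting of its weight and $-2^e$, and order pairs lexicographically. The Hungarian method \citep{kuhn} then finds $\mu(N)$ with polynomially many additions, subtractions and comparisons.

The allocation and the \ecats\ payments need $m+1$ matchings. By \eqref{eq:transform}--\eqref{eq:rg}, the rebates of a group $\Gamma$ need $B$ and the $P_k$ only at sets $M\setminus D$ with $D\subseteq\Gamma$ and $1\le|D|\le T$. There are at most $s^T\le m$ such sets, each needs at most $m+1$ matchings, and there are at most $4m^2$ groups.

The coefficient of $f(O\cup(X\setminus D))$ in $f_t(X)$, for $|D|\le t$, is
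\[
(-1)^{t-|D|}\binom{|X|-|D|-b}{t-|D|}\Big/\binom{b+t-1}{t},
\]
where the upper entry of the first binomial coefficient may be negative. So every remaining quantity is a sum of polynomially many products of polynomially many rationals of polynomial size. The prime $\pi$ is found by trial division.
\end{proof}

\section{Conclusions}\label{sec:concl}

The allocation, incentives and strongly polynomial running time of \ecats\ can all be kept while returning the share $\sigma_\kappa(\alpha)-o(1)$ of its revenue, for fixed $\kappa$. The bounds also measure what it costs to favour remote cities. In the worst case, asymptotic budget balance needs $1+\kappa$ requests for each unit of capacity, compared with two under equal weights, and this many suffice.

\subsection*{Limitations and Future Research Directions}
When $\alpha>1/2$ and $\kappa>1$, the bounds in Corollary~\ref{cor:threshold} do not meet. Theorem~\ref{thm:share} is an asymptotic result: its error term is too large to be informative at the size of a real airport, and we report no experiments. For a fixed $T\ge2$ and $m\ge T^3$, one can instead use the single group $\Gamma=M$. By Lemma~\ref{lem:group}, this returns at least the share $\sigma_\kappa(\alpha+(T+1)/m)-5/T$ for every $\kappa$, at the price of $O(m^{T+1})$ matchings. A deterministic rule with polynomially small error and polynomial running time would be of interest. Finally, our rebates depend on how the movements are numbered, and, as in \citet{dixit}, each movement is treated as a separate agent.

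\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:dsic}]
The rebate $r_i$ is computed from public data and from matchings on subsets of $M-i$, so it does not depend on the report of $i$. If the allocation is $A$, the utility of $i$ is
\[
\frac1{\rho_i}\Big(\rho_iv_i(A)+\sum_{k\ne i}\rho_kv'_k(A)-\sum_jc_j(y_j(A))-W(M-i)\Big)+r_i ,
\]
where $v'_k$ are the reports of the others. Only $A$ depends on the report of $i$, and the truthful report makes the mechanism maximize this expression over $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ir}]
Lemma~\ref{lem:match}(b) gives $R\ge0$. If $m<256$, the rebates are zero. Otherwise, averaging Lemma~\ref{lem:group} over $\mathcal G$ gives $r_i\ge0$ and $\sum_ir_i\le R$. So nobody pays more than under \ecats, and $\sum_ip_i\ge0$. The truthful utility of $i$ is $U_i(M)/\rho_i+r_i$, which is nonnegative because $W(M)\ge W(M-i)$.
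\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There is no congestion cost, so we may scale the RCOFs to have $\rho_{\max}=1$. We describe a movement by its weighted values $\rho_iv_{ij}$.

Fix $v_{-i}$. Under any truthful payments, the utility of $i$ is a convex function of $v_i$, and the indicator vector of its slot is a subgradient at every point. Two such functions with the same allocation differ by a constant, as one sees by integrating along segments \citep[cf.][]{holmstrom}. So the given ASF charges $P_i(M)/\rho_i-r_i(v_{-i})$ for some functions $r_i$. Individual rationality at $v_i=0$ gives $r_i\ge0$. At every profile, $\sigma R\le\sum_ir_i\le R$.

\medskip\noindent\emph{Part (a): the profiles.}
Slot 1 has capacity $K-1$ and slot 2 has capacity $1$. For a small $\delta>0$, use the following weighted values for the two slots:
\[
\text{idle: }(0,0),\qquad\text{active: }(1,0),\qquad
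\text{role }l:\ \big(2\delta(L-l),\ 1+\delta(L-l)\big)\quad(0\le l\le2J).
\]
The roles are held by distinct movements. Even roles go to members of the given set with RCOF $1$, and odd roles to members of the set with RCOF $1/\kappa$. The other $m'=m-L$ movements are \emph{ordinary}. Of these, $k=K-1-u$ are active and the rest are idle, where $0\le u\le2J$. Let $\Omega_u$ be the set of all these profiles. Below, the constants in $O(\delta)$ may depend on $m$ and $\kappa$.

At $\delta=0$, the value $W(N)$ is the number of active members of $N$, plus one if $N$ contains a role holder. So for small $\delta$, every optimal allocation puts all active movements in slot 1 and a role holder in slot 2. As there are at least two role holders, $P_i(M)=1+O(\delta)$ for the occupant of slot 2 and $P_i(M)=O(\delta)$ for everyone else. All this remains true if one role holder is made idle, and then $R\le2\kappa$ for small $\delta$.

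In $\Omega_u$, the terms of order $\delta$ are maximized only by placing roles $0,\dots,u-1$ in slot 1 and role $u$ in slot 2. Therefore, on $\Omega_u$,
\begin{equation}\label{eq:alt}
R=1+O(\delta)\ \text{ for even }u,\qquad R=\kappa+O(\delta)\ \text{ for odd }u .
\end{equation}

\medskip\noindent\emph{The role holders receive little.}
Fix $u$ and a role $l$. Let $\Omega'$ be the set of profiles in which all roles except $l$ are placed as above, $k$ of the other $m'+1$ movements are active, and the rest are idle. Map a profile of $\Omega_u$ to the pair consisting of the holder $i$ of role $l$ and the profile of $\Omega'$ obtained by making $i$ idle. This map is injective and preserves $r_i$. Rebates are nonnegative and total at most $2\kappa$ at each profile of $\Omega'$. So the average rebate of role $l$ over $\Omega_u$ is at most $2\kappa|\Omega'|/|\Omega_u|$. Since $k<m/2$ and $m\ge6L$,
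\[
\frac{|\Omega_u|}{|\Omega'|}\ge(\nu-L)\frac{\binom{m'}{k}}{\binom{m'+1}{k}}
=(\nu-L)\frac{m'+1-k}{m'+1}\ge\frac{\nu-L}{3}.
\]
Thus the role holders together receive at most $\eta=6\kappa L/(\nu-L)$ on average.

\medskip\noindent\emph{The ordinary movements.}
Place the roles uniformly at random, pick a uniformly random ordinary movement, and make a uniformly random set of $k$ other ordinary movements active. Let $\gamma_k\ge0$ be the expected rebate of the picked movement. The average total rebate of the ordinary movements over $\Omega_u$ is
\[
G_u=k\gamma_{k-1}+(m'-k)\gamma_k,\qquad k=K-1-u .
\]
By \eqref{eq:alt}, $G_u\le1+O(\delta)$ for even $u$, and $G_u\ge\sigma\kappa-\eta-O(\delta)$ for odd $u$.

Put $\theta=(m-K)/(K-L)$. Since $K-L\le k<K\le m-K$, both $(m'-k)/(k+1)$ and $k/(m'-k+1)$ are at most $\theta$. Hence, for odd $u$,
\[
G_u\le\theta\big[(k+1)\gamma_k+(m'-k+1)\gamma_{k-1}\big].
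\]
The bracket is the first term of $G_{u-1}$ plus the second term of $G_{u+1}$. Summing over the $J$ odd values of $u$ uses each term of each of the $J+1$ even-indexed $G_u$ at most once. So
\[
J(\sigma\kappa-\eta)\le\theta(J+1)+O(\delta).
\]
Letting $\delta\to0$ proves (a).

\medskip\noindent\emph{Part (b).}
Let a uniformly random set of $k$ movements have weighted value $1$, and let the others have value $0$. Define $\gamma_k$ as above, with no roles. The expected total rebate is $k\gamma_{k-1}+(m-k)\gamma_k$. Let $\bar a\ge1$ be the average of $1/\rho_i$ over $M$.

For $k=K$ the revenue is zero, so $\gamma_K=0$. For $k>K$, exactly $K$ active movements are served and each pays $1/\rho_i$ under \ecats. For $k=K+2$ the expected revenue is at most $(K+2)\bar a$, so $\gamma_{K+1}\le\bar a$. For $k=K+1$ it is at least $(K+1)\bar a-\kappa\ge(K+1-\kappa)\bar a$. Therefore
\[
\sigma(K+1-\kappa)\bar a\le(m-K-1)\gamma_{K+1}\le(m-K-1)\bar a,
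\]
which proves (b).
\end{proof}

\end{document}
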